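# Uniform concentration bounds in rare regions found by exploring the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik–Chervonenkis bounds for rare events assume that the low probability region is fixed in advance. We allow it to be found by opening the sample block by block, each block being chosen in view of the previous ones. For every class of sets, every sample size $n$ and every bound $p\le 1/2$ on the probability of the region, the worst expected maximal deviation is $\min\{p,\sqrt{pL(p)/n}\}$ up to universal constants. Here $L(p)$ is a combinatorial dimension which equals the VC dimension at $p=1$ and tends to the Littlestone dimension as $p\to0$. The proof rests on a Sauer type lemma for this dimension. A second bound has small explicit constants.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$, and write $\mu_n$ for their empirical measure. Throughout, $\mathcal A$ is a class of at least two Borel sets, with shattering coefficient $\mathbb S_{\mathcal A}$ and VC dimension $V_{\mathcal A}$. For a region $\mathbb A$ with $\mu(\mathbb A)\le p$, consider the maximal deviation
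$$
\Delta:=\sup_{A\in\mathcal A}\big|\mu_n(A\cap\mathbb A)-\mu(A\cap\mathbb A)\big|. \tag{1.1}
$$
When $\mathbb A$ is fixed, $\Delta$ is of order at most $\sqrt{pV_{\mathcal A}/n}$ (Goix et al., 2015). Lhaut, Sabourin and Segers (2021, Corollary 4.4) gave a bound with explicit constants: with probability at least $1-\delta$,
$$
\Delta\le \frac{2\log(1/\delta)}{3n}+\sqrt{\frac{2p}{n}}\Big(\sqrt{2\log(1/\delta)}+\sqrt{\log2+V_{\mathcal A}\log(2np+1)}+\tfrac{\sqrt2}{2}\Big). \tag{1.2}
$$
Both results bound the relative error $\Delta/p$ in terms of the effective sample size $np$. In contrast, the inequality of Anthony and Shawe-Taylor (1993) leads, for $np\ge\frac83\log(3/\delta)$, to
$$
\Delta\le2\sqrt{\frac{2p}{n}\big[\log(12/\delta)+\log\mathbb S_{\mathcal A}(2n)\big]}, \tag{1.3}
$$
where the complexity is measured at the full sample size (Lhaut et al., 2021, Theorem B.1).

Often, however, one learns where the rare region lies by looking at the data. To locate the sparse outer zone of a point cloud, for instance, one may cut the space into cells, open the outermost ones, and keep opening the neighbours of every cell that turns out to be nearly empty. The following definition covers such procedures.

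**Definition 1.1 (Exploration).** An *exploration* is a rule that assigns disjoint Borel *blocks* $B_1,\dots,B_J$ to every finite counting measure $\xi$ on $\mathbb R^d$. The block $B_1$ is fixed, and $B_j$ is a function of the *contents* $\xi|_{B_1},\dots,\xi|_{B_{j-1}}$ of the earlier blocks. The *explored region* is $\mathbb A=B_1\cup\dots\cup B_J$. The exploration has *budget* $p$ if $\mu(\mathbb A)\le p$ for every $\xi$.

The number $J$ is arbitrary and blocks may be empty. From now on, $\Delta$ is given by (1.1) with the exploration run on $\xi=n\mu_n$. A fixed region is the case $J=1$.

Is $np$ still the effective sample size in an explored region? The proof of (1.2) uses a conditioning trick: given their number, the points in $\mathbb A$ are an independent sample from $\mu(\cdot\mid\mathbb A)$. This fails here, because the shape of $\mathbb A$ carries information about the points it contains. Taking a supremum over all possible regions does not help either, since their VC dimension can be arbitrarily large.

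We answer the question for every class. Our main result, Theorem 4.3, states that for all $n$ and all $p\le1/2$,
$$
\sup \operatorname E[\Delta]\ \asymp\ \min\Big\{p,\sqrt{p\,L_{\mathcal A}(p)/n}\Big\}. \tag{1.4}
$$
The supremum is over all laws and all explorations with budget $p$, and $\asymp$ hides universal constants only. The number $L_{\mathcal A}(p)$ is the largest depth $D$ of a binary tree that is shattered by $\mathcal A$ and uses at most $D/p$ distinct points. In particular, $np\to\infty$ suffices for a vanishing relative error exactly when $\mathcal A$ has finite Littlestone dimension. For every other VC class, including the half-lines, the necessary and sufficient condition is $np/\log n\to\infty$.

Explored regions are stopping sets in the sense of stochastic geometry, and the law of their total mass is a classical subject (Tukey, 1947; Zuyev, 1999). Feldman et al. (2026) study the estimation of the probability of one data-dependent event, under stability, information or VC conditions on the selection rule.

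The closest results come from online learning. Following Ben-Eliezer and Yogev (2020), Alon et al. (2021) proved that $T$ adaptively chosen points with random signs have maximal discrepancy $O(\sqrt{TL_{\mathcal A}})$, where $L_{\mathcal A}$ is the Littlestone dimension. Haghtalab et al. (2021) showed that the VC dimension suffices, up to logarithmic factors, if every point has a bounded conditional density. These two dimensions, even together, do not determine the rate (1.4). Our Proposition 4.5 contains the discrepancy bound of Alon et al., and improves it when the points are taken from a finite pool. Its proof adapts their chaining argument. The main new ingredient is Lemma 4.4, which shows that $L_{\mathcal A}(p)$ grows at most logarithmically from any level $p$ onwards.

Section 2 reduces the problem to one about random signs. Section 3 gives a bound with small constants, and Section 4 establishes (1.4). Fixed and explored regions are compared in Section 5. Two proofs are given in the appendices.

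**Remark 1.2 (Measurability).** We assume that $(x,\xi)\mapsto\mathbf 1\{x\in B_j\}$ is jointly measurable. We also assume that $\mathcal A$ is pointwise measurable (van der Vaart and Wellner, 1996, Example 2.3.4). By dominated convergence, the suprema over $\mathcal A$ below can then be taken over a countable subclass.

## 2. Tools for explored regions

Let $\Pi$ be a Poisson process with intensity $n\mu$, and run the exploration on $\Pi$. Given the contents of the first $j$ blocks, the restriction of $\Pi$ to the rest of the space is still Poisson with intensity $n\mu$ there. This follows by induction on $j$ from independence over disjoint sets. It lets us pass from the sample to $\Pi$.

**Lemma 2.1 (Poissonization).** *Consider an exploration with budget $p\le1/2$, and let $F\ge0$ be a measurable function of the contents of its blocks. Then $\operatorname E[F(n\mu_n)]\le3\operatorname E[F(\Pi)]$.*

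*Proof.* The law of $n\mu_n$ is that of $\Pi$ given $\Pi(\mathbb R^d)=n$. By Stirling's bound, this event has probability at least $1/(e\sqrt n)$.

Given the contents of all the blocks, the number of points outside $\mathbb A$ is Poisson with mean $\lambda=n(1-\mu(\mathbb A))\ge n/2$. By Fourier inversion and $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, it takes any given value with probability at most
$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos u)}\,du\le\sqrt{\frac{\pi}{8\lambda}}\le\sqrt{\frac{\pi}{4n}}.
$$
Hence $\operatorname E[F(\Pi)\mid\Pi(\mathbb R^d)=n]\le(e\sqrt\pi/2)\operatorname E[F(\Pi)]\le 3\operatorname E[F(\Pi)]$. ∎

Next, fix points $z_1,\dots,z_N\in\mathbb R^d$, not necessarily distinct, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. A *query procedure* selects distinct indices $i_1,\dots,i_T$ one at a time. Whether a $t$-th index is selected, and which one, depends only on $\varepsilon_{i_1},\dots,\varepsilon_{i_{t-1}}$. Put
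$$
R:=\sup_{A\in\mathcal A}\Big|\sum_{t=1}^T\varepsilon_{i_t}\mathbf 1_A(z_{i_t})\Big|. \tag{2.1}
$$

We apply this with $N$ Poisson of mean $2n$ and with points $Z_1,Z_2,\dots$ of law $\mu$, all variables being independent. Among $Z_1,\dots,Z_N$, the points with sign $+1$ and those with sign $-1$ form independent Poisson processes $\Pi$ and $\Pi'$ with intensity $n\mu$.

**Lemma 2.2 (Symmetrization).** *Run an exploration with budget $p$ on $\Pi$. Given $N,Z_1,\dots,Z_N$, there is a query procedure that selects exactly the indices $i$ with $Z_i\in\mathbb A$. For this procedure and every $s\ge0$,*
$$
\sup_{A\in\mathcal A}|\Pi(A\cap\mathbb A)-n\mu(A\cap\mathbb A)|\le\operatorname E[R\mid\Pi],
\qquad
\operatorname E[e^{sT}]\le\exp\{2np(e^s-1)\}.
$$

*Proof.* At step $j$, query in increasing order the indices $i$ with $Z_i\in B_j$. Their signs determine $\Pi|_{B_j}$, so the next block is then known.

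We have $R=\sup_A|\Pi(A\cap\mathbb A)-\Pi'(A\cap\mathbb A)|$ and $\operatorname E[\Pi'(A\cap\mathbb A)\mid\Pi]=n\mu(A\cap\mathbb A)$. This gives the first inequality.

Given both processes on the earlier blocks, $(\Pi+\Pi')(B_j)$ is Poisson with mean $2n\mu(B_j)$. Thus $\exp\{sT-2n\mu(\mathbb A)(e^s-1)\}$ has mean one, which gives the second inequality. ∎

**Remark 2.3 (Unknown budget).** Any exploration can be halted just before the first block that would bring its mass above $p$. The high probability bounds below therefore apply to every exploration, in the form $\operatorname P(\Delta>\text{bound},\ \mu(\mathbb A)\le p)\le\delta$. The budget is in turn controlled by the observed count:
$$
\operatorname P\big(\mu(\mathbb A)>p,\ n\mu_n(\mathbb A)\le k\big)\le\operatorname P\big(\mathrm{Bin}(n,p)\le k\big).
$$
To see this, put $a_j=\mu(B_1\cup\dots\cup B_j)$ and take $n$ independent uniform points of $[0,1]$. The contents of $B_j$ can be generated by counting the uniform points in $(a_{j-1},a_j]$ and drawing that many points from $\mu(\cdot\mid B_j)$. Then $n\mu_n(\mathbb A)$ is the number of uniform points in $(0,\mu(\mathbb A)]$.

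## 3. Working with the shattering coefficient

Our first bound shows that an inequality of the type (1.3) survives any exploration.

**Theorem 3.1.** *Consider an exploration with budget $p\le1/2$. Let $\delta\in(0,1)$ and let $x\ge\log(6/\delta)+\log\operatorname E[\mathbb S_{\mathcal A}(N)]$, where $N$ is Poisson with mean $2n$. If $np\ge3x$, then with probability at least $1-\delta$,*
$$
\Delta\le\sqrt{\frac{2px}{n}}+\frac{x}{3n}.
$$
*If $V_{\mathcal A}<\infty$, one may take $x=\log(6/\delta)+V_{\mathcal A}\log(2n+1)$.*

*Proof.* Use the construction of Lemma 2.2. Let $|\theta|<\log2$ and $u=e^\theta-1\in(-1,1)$. Given $N,Z_1,\dots,Z_N$, the nonnegative variable
$$
\prod_{t=1}^T\big(1+u\,\varepsilon_{i_t}\mathbf 1_A(Z_{i_t})\big)=(1+u)^{\Pi(A\cap\mathbb A)}(1-u)^{\Pi'(A\cap\mathbb A)}
$$
has mean one. It depends on $A$ only through the trace of $A$ on these $N$ points. Its supremum over $A$ thus has mean at most $\operatorname E[\mathbb S_{\mathcal A}(N)]$.

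Given $\Pi$, the last factor has mean $e^{-un\mu(A\cap\mathbb A)}$. Therefore
$$
\operatorname E\Big[\sup_{A\in\mathcal A}\exp\big\{\theta\,\Pi(A\cap\mathbb A)-(e^\theta-1)\,n\mu(A\cap\mathbb A)\big\}\Big]\le\operatorname E[\mathbb S_{\mathcal A}(N)].
$$
Apply this with $\theta>0$ and with $-\theta$. Since $\mu(A\cap\mathbb A)\le p$ and $0\le e^{\pm\theta}-1\mp\theta\le\theta^2/(2(1-\theta/3))$, Lemma 2.1 yields
$$
\operatorname E[e^{\theta n\Delta}]\le6\operatorname E[\mathbb S_{\mathcal A}(N)]\exp\Big\{\frac{np\,\theta^2}{2(1-\theta/3)}\Big\}.
$$
Take $\theta=s/(1+s/3)$ with $s=\sqrt{2x/(np)}\le\sqrt{2/3}$, so that $\theta<\log2$. By Markov's inequality, with probability at least $1-\delta$,
$$
n\Delta\le x/s+x/3+nps/2=\sqrt{2npx}+x/3.
$$
Finally, Sauer's lemma gives $\operatorname E[\mathbb S_{\mathcal A}(N)]\le\sum_{k\le V_{\mathcal A}}\operatorname E\binom Nk=\sum_{k\le V_{\mathcal A}}(2n)^k/k!\le(2n+1)^{V_{\mathcal A}}$. ∎

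## 4. Working with shattered trees

A *tree of depth $D$* is a family of points $x_b\in\mathbb R^d$ indexed by the binary strings $b$ of length less than $D$. It is *shattered* by $\mathcal A$ if for every $(b_1,\dots,b_D)\in\{0,1\}^D$ there is an $A\in\mathcal A$ with
$$
\mathbf 1_A(x_{b_1\dots b_{t-1}})=b_t,\qquad t=1,\dots,D.
$$
The points on one branch of a shattered tree are necessarily distinct, but different branches may share points. Let $\ell(Y)$ be the supremum of the depths of the shattered trees with all their points in $Y$. The *Littlestone dimension* is $L_{\mathcal A}:=\ell(\mathbb R^d)$.

**Definition 4.1.** For $p\in(0,1]$, let $L_{\mathcal A}(p)$ be the supremum of the integers $D$ such that some shattered tree of depth $D$ uses at most $D/p$ distinct points.

**Lemma 4.2.** *Let $p\in(0,1]$.*

1. *We have $L_{\mathcal A}(1)=V_{\mathcal A}\ge1$, and $L_{\mathcal A}(p)$ increases to $L_{\mathcal A}$ as $p$ decreases to $0$.*
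2. *We have $\min\{L_{\mathcal A},\lfloor\log_2(2/p)\rfloor\}\le L_{\mathcal A}(p)\le2V_{\mathcal A}\log_2(4/p)$.*
3. *Every finite set $Y$ satisfies $\ell(Y)\le L_{\mathcal A}(p)+p|Y|$.*

*Proof.* The class has at least $2^D$ traces on the points of a shattered tree of depth $D$. If there are only $D$ points, they form a shattered set. Conversely, a shattered set of size $D$ gives a shattered tree with one point per level. The rest of (1) follows from the definition.

Let $D$ be the minimum in (2). There is a shattered tree of depth $D$. It uses one point if $D=1$, and at most $2^D\le2/p\le D/p$ points otherwise. This proves the lower bound.

For the upper bound, let $D=uV_{\mathcal A}$ with $u\ge1$ be admissible in Definition 4.1. Sauer's lemma gives $2^D\le(eu/p)^{V_{\mathcal A}}$. Thus $u\le\log_2(eu)+\log_2(1/p)\le u/2+\log_2(4/p)$.

For (3), either $\ell(Y)<p|Y|$, or $D=\ell(Y)$ is admissible in Definition 4.1. ∎

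**Theorem 4.3.** *There is a universal constant $C$ such that the following holds for every class $\mathcal A$, every $n\ge1$ and every $p\in(0,1/2]$.*

*(a) For every law $\mu$ and every exploration with budget $p$,*
$$
\operatorname E[\Delta]\le C\min\Big\{p,\sqrt{p\,L_{\mathcal A}(p)/n}\Big\}.
$$
*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\Delta\le C\Bigg(\sqrt{\frac pn\big[L_{\mathcal A}(p)+\log(1/\delta)\big]}+\frac{L_{\mathcal A}(p)+\log(1/\delta)}{n}\Bigg).
$$

*(b) For some law $\mu$ and some exploration with budget $p$,*
$$
\operatorname E[\Delta]\ge\frac17\min\Big\{p,\sqrt{p\,L_{\mathcal A}(p)/n}\Big\}.
$$

Part (a) is proved by chaining, which involves $\ell(Y)$ for sets $Y$ of all sizes up to the order of $n$. The linear bound of Lemma 4.2(3) is too weak to make the resulting series converge. The next lemma shows that this linear bound implies a logarithmic one. It is proved in Appendix A.

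**Lemma 4.4 (Sauer type lemma).** *For $r\in(0,1/8]$, $\kappa\ge2$ and every finite set $Z\subset\mathbb R^d$,*
$$
\ell(Z)\le64\log\kappa\,\Big(L_{\mathcal A}(r)+\frac{r|Z|}{\kappa}\Big). \tag{4.1}
$$
*Consequently, there is a universal constant $C$ such that*
$$
L_{\mathcal A}(p/\kappa)\le C\log(2\kappa)\,L_{\mathcal A}(p)\qquad\text{for all }p\in(0,1],\ \kappa\ge1. \tag{4.2}
$$

At $p=1$, inequality (4.2) is the consequence of Sauer's lemma recorded in Lemma 4.2(2). For small $p$ it does not follow from that bound, since $L_{\mathcal A}(p)$ may be much smaller than $V_{\mathcal A}\log(1/p)$. Lemma 4.4 leads to the following estimate, proved in Appendix B.

**Proposition 4.5.** *Fix $z_1,\dots,z_N$ and a query procedure, and define $R$ by (2.1). Let $C_0=3500$. For $r\in(0,1/8]$ and $\theta\in(0,1]$,*
$$
\operatorname E\big[\exp\{\theta R-3\theta^2T\}\big]\le2\exp\big\{C_0\big(L_{\mathcal A}(r)+r\theta^2N\big)\big\}.
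$$

*Proof of Theorem 4.3.* (a) We have $\Delta\le\mu_n(\mathbb A)+p$, and $\operatorname E[\Pi(\mathbb A)]\le np$ when the exploration is run on $\Pi$. Hence Lemma 2.1 gives $\operatorname E[\Delta]\le4p$. We may thus assume that $L:=L_{\mathcal A}(p)$ is finite. Put $r=\min\{p,1/8\}$. By Lemma 4.2, $L_{\mathcal A}(1/8)\le10V_{\mathcal A}\le10L$, so $L_{\mathcal A}(r)\le10L$.

Let $0<\theta\le\theta_0:=C_0^{-1/2}$. Lemmas 2.1 and 2.2, with Jensen's and Hölder's inequalities, give
$$
\operatorname E[e^{\theta n\Delta/3}]\le3\operatorname E[e^{\theta R/3}]
\le3\Big(\operatorname E\big[e^{\theta R-3\theta^2T-C_0r\theta^2N}\big]\operatorname E\big[e^{3\theta^2T}\big]\operatorname E\big[e^{C_0r\theta^2N}\big]\Big)^{1/3}.
$$
Proposition 4.5, applied given $N,Z_1,\dots,Z_N$, bounds the first expectation on the right by $2e^{10C_0L}$. Since $e^s-1\le2s$ on $[0,1]$, the second is at most $e^{12np\theta^2}$ by Lemma 2.2, and the third is at most $e^{4C_0np\theta^2}$. As $L\ge1$, there is a universal $C_1$ with
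$$
\log\operatorname E[e^{\theta n\Delta/3}]\le C_1(L+np\theta^2),\qquad0<\theta\le\theta_0.
$$
Put $x=\log(1/\delta)$ and $\theta=\theta_0\min\{1,\sqrt{(L+x)/(np)}\}$. Markov's inequality then gives the high probability bound.

With $x=0$, the same choice and Jensen's inequality bound $\operatorname E[\Delta]$ by a universal multiple of $\sqrt{pL/n}$ when $L\le np$. When $L>np$, we use $\operatorname E[\Delta]\le4p$.

(b) We walk down a shattered tree, as in the regret lower bound of Ben-David et al. (2009). Take one of depth $D\ge1$ with at most $D/p$ distinct points. Let $\mu$ give mass $p/D$ to each of these points and put any remaining mass elsewhere. With $\lambda=np/D$, define recursively
$$
B_t=\{x_{b_1\dots b_{t-1}}\},\qquad K_t=n\mu_n(B_t),\qquad b_t=\mathbf 1\{K_t>\lambda\},\qquad t=1,\dots,D.
$$
This is an exploration with $\mu(\mathbb A)=p$. A set $A\in\mathcal A$ that realizes the branch $(b_1,\dots,b_D)$ contains exactly those blocks for which $K_t>\lambda$. Hence
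$$
n\Delta\ge\sum_{t=1}^D(K_t-\lambda)_+. \tag{4.3}
$$

The counts at the points of the tree are exchangeable, and no point is opened twice. So $(K_1,\dots,K_D)$ has the same law as the counts at $D$ fixed points of the tree. In particular, $K_t\sim\mathrm{Bin}(n,p/D)$.

The variance $v$ of $K_t$ is at least $\lambda/2$, and its fourth central moment is at most $v+3v^2$. By Hölder's inequality,
$$
2\operatorname E(K_t-\lambda)_+=\operatorname E|K_t-\lambda|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\frac{\lambda}{\sqrt{4+6\lambda}}\ge\frac{\min\{\lambda,\sqrt\lambda\}}{\sqrt{10}}.
$$
Since $2\sqrt{10}<7$, we obtain $\operatorname E[\Delta]\ge\frac17\min\{p,\sqrt{pD/n}\}$. Choose $D=L_{\mathcal A}(p)$ if this is finite, and any admissible $D\ge np$ otherwise. ∎

## 5. Comparison of fixed and explored regions

We now have three rates for the maximal deviation.

- In a fixed region, it is at most of order $\sqrt{pV_{\mathcal A}/n}$.
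- In an explored region, it is at most of order $\sqrt{pV_{\mathcal A}\log(2n+1)/n}$, with small constants (Theorem 3.1).
- In the worst explored region, it is of exact order $\sqrt{pL_{\mathcal A}(p)/n}$ once $np\ge L_{\mathcal A}(p)$ (Theorem 4.3).

The last of these settles the question about the effective sample size.

**Corollary 5.1.** *Let $V_{\mathcal A}<\infty$ and $p_n\in(0,1/2]$. Let $e_n$ be the supremum of $\operatorname E[\Delta]/p_n$ over all laws and all explorations with budget $p_n$.*

1. *If $L_{\mathcal A}<\infty$, then $e_n\to0$ if and only if $np_n\to\infty$.*
2. *If $L_{\mathcal A}=\infty$, then $e_n\to0$ if and only if $np_n/\log n\to\infty$.*

*Proof.* By Theorem 4.3, $e_n\to0$ if and only if $np_n/L_{\mathcal A}(p_n)\to\infty$. By Lemma 4.2, $L_{\mathcal A}(p)$ is bounded in the first case and of order $\log(2/p)$ in the second. The conditions $np_n/\log(2/p_n)\to\infty$ and $np_n/\log n\to\infty$ are equivalent, as one sees by treating $np_n\ge\sqrt n$ and $np_n<\sqrt n$ separately. ∎

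Lhaut et al. (2021) illustrate their bounds with the half-lines $(-\infty,t]$, for which $\mathbb S_{\mathcal A}(m)=m+1$. A shattered tree of depth $D$ then needs $2^D-1$ points, and binary search achieves this. Hence
$$
L_{\mathcal A}(p)=\max\{D:2^D-1\le D/p\}\sim\log_2(1/p)\qquad(p\to0).
$$

For this class, the lower bound holds under every continuous law. Take $D=L_{\mathcal A}(p)$ and replace the points of the tree by $2^D-1$ consecutive intervals of probability $p/D$. Open the middle interval. Continue in the right half if it holds more than $\lambda=np/D$ observations, and in the left half otherwise. Inequality (4.3) is unchanged.

If $\lambda\le1$, then $\operatorname E(K_t-\lambda)_+=\lambda\operatorname P(K_t=0)\ge\lambda(1-\lambda)$, so
$$
\operatorname E[\Delta]/p\ge1-np/L_{\mathcal A}(p).
$$
The right-hand side tends to $1$ as $p\to0$ with $np$ fixed, however large $np$ is. Thus (1.2) does not extend to explored regions. For $np\ge1$, the gain in passing from $\log\mathbb S_{\mathcal A}(2n)$ to $\log\mathbb S_{\mathcal A}(2np)$ is about $\log(1/p)$, and this is the order of what an exploration can take back.

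Further examples show that the usual parameters do not determine the rate.

- The singletons $\{k\}$, $k\in\mathbb N$, have the same shattering coefficient as the half-lines, but $L_{\mathcal A}(p)=1$ for all $p$.
- Lower orthants and half-spaces in $\mathbb R^d$ have $L_{\mathcal A}(p)\asymp d\log(2/p)$. The upper bound is Lemma 4.2(2). For the lower bound, run $d$ binary searches in succession, one on each positive coordinate half-axis.
- The half-lines together with all subsets of a $d$-point set also have VC dimension of order $d$ and infinite Littlestone dimension. Here $\mathbb S_{\mathcal A}(m)\le2^d+m+1$, which with Lemma 4.2 gives $L_{\mathcal A}(p)\asymp d+\log(2/p)$.

Proposition 4.5 can also be compared directly with earlier work. Suppose that the number $T\ge1$ of queries is deterministic. Take $r=\min\{T/N,1/8\}$ and $\theta^2=L_{\mathcal A}(T/N)/T$, or use $R\le T$ if this ratio exceeds one. We obtain
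$$
\operatorname E[R]\le C\sqrt{T\,L_{\mathcal A}(T/N)}
$$
with a universal constant $C$. For $N=T$, this is the classical bound $C\sqrt{TV_{\mathcal A}}$ on Rademacher averages. For unrestricted $N$, it gives the bound $C\sqrt{TL_{\mathcal A}}$ of Alon et al. (2021).

The constant in Theorem 4.3(a) is large, and Theorem 3.1 is the bound to use for numerical work. For half-lines with $n=10^6$, $p=10^{-3}$ and $\delta=10^{-2}$, it gives $\Delta\le0.22\,p$ for every exploration with budget $p$. At the same values, the fixed-region bounds (1.2) and (1.3) are about $0.30\,p$ and $0.42\,p$.

## Appendix A. A Sauer type lemma for shattered trees

We use the following theorem of Littlestone (1988), valid for a class of subsets of any ground set. For every finite set $Y$, there is a deterministic rule $\mathsf S_Y$ which predicts the label of a point of $Y$ from a list of previously labelled points of $Y$. On any sequence of points of $Y$ labelled by a member of the class, this rule errs at most $\ell(Y)$ times. We let it predict $0$ from lists that are consistent with no member of the class.

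Let $y_1,\dots,y_T$ be distinct points, not necessarily in $Y$, with labels $a_1,\dots,a_T\in\{0,1\}$. Define
$$
g_t^Y:=\text{the prediction of }\mathsf S_{Y\cup\{y_t\}}\text{ at }y_t\text{ from the list }\big((y_s,a_s):s<t,\ y_s\in Y\big). \tag{A.1}
$$
The next lemma is a leave-one-out argument in the manner of Haussler et al. (1994). Learners that see only a random subsequence are also used by Alon et al. (2021). Here the rule itself is restricted to $Y\cup\{y_t\}$, so that $\ell(Y)$ appears in place of $L_{\mathcal A}$.

**Lemma A.1.** *Fix distinct points $y_1,\dots,y_T$ of a finite set $Z$, labelled by a member of the class. Let $Y$ contain the points of $Z$ independently, each $y_t$ with the same probability $q$. Then*
$$
q\operatorname E\Big[\sum_{t=1}^T\mathbf 1\{g_t^Y\ne a_t\}\Big]\le\operatorname E[\ell(Y)].
$$

*Proof.* The prediction $g^Y_t$ is a function of $Y\setminus\{y_t\}$, so it is independent of the event $\{y_t\in Y\}$. The left-hand side is therefore the expected number of errors at the times $t$ with $y_t\in Y$. At those times, the predictions are those of $\mathsf S_Y$ run on the subsequence lying in $Y$. This rule errs at most $\ell(Y)$ times. ∎

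To prove Lemma 4.4, we hide a small fraction of a random branch inside a sparse random set. The set reveals too little about the branch to make its labels predictable, so it must itself carry a deep tree. Planted random sets are used in a similar spirit by Mossel et al. (2022).

*Proof of Lemma 4.4.* We may assume that $L:=L_{\mathcal A}(r)$ is finite and that $D:=\ell(Z)\ge1$. Put $\alpha=1/(8\log\kappa)$ and $\beta=1/\kappa$, which both lie in $(0,1)$. If $\alpha\le\beta$, then Lemma 4.2(3) gives
$$
D\le\kappa\,(L+r|Z|/\kappa)\le8\log\kappa\,(L+r|Z|/\kappa).
$$

Assume now that $\alpha>\beta$. Take a shattered tree of depth $D$ in $Z$. Let $b$ be uniform on $\{0,1\}^D$, and set $y_t=x_{b_1\dots b_{t-1}}$ and $a_t=b_t$. Given $b$, form $Y\subseteq Z$ by including points independently, in one of two ways.

- Under $\operatorname P_0$, every point is included with probability $\beta$.
- Under $\operatorname P_1$, the points $y_1,\dots,y_D$ are included with probability $\alpha$, and the others with probability $\beta$.

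The Kullback–Leibler divergence between the two laws of $(b,Y)$ is
$$
\mathrm{KL}(\operatorname P_1\|\operatorname P_0)=D\Big[\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\Big]\le D\alpha\log\kappa=\frac D8.
$$

Let $M=\sum_{t=1}^D\mathbf 1\{g_t^Y\ne b_t\}$. The prediction $g_t^Y$ is a function of $Y$ and $b_1,\dots,b_{t-1}$. Under $\operatorname P_0$, the bit $b_t$ is independent of these, so $M\sim\mathrm{Bin}(D,1/2)$. The variational inequality for the divergence gives
$$
\operatorname E_1[D/2-M]\le\mathrm{KL}(\operatorname P_1\|\operatorname P_0)+\log\operatorname E_0[e^{D/2-M}]\le\frac D8+D\log\cosh\frac12\le\frac D4.
$$
Thus $\operatorname E_1[M]\ge D/4$. Apply Lemma A.1 under $\operatorname P_1$, conditionally on $b$, and then Lemma 4.2(3):
$$
\frac{\alpha D}4\le\alpha\operatorname E_1[M]\le\operatorname E_1[\ell(Y)]\le L+r\operatorname E_1|Y|\le L+r\alpha D+r\beta|Z|.
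$$
Since $r\le1/8$, we get $\alpha D/8\le L+r|Z|/\kappa$, which is (4.1).

For (4.2), suppose first that $p\le1/8$. Let $Z$ be the set of points of a shattered tree of depth $D$ with $|Z|\le\kappa D/p$. Apply (4.1) with $r=p$ and with $\kappa'=2^{11}\kappa^2$ in place of $\kappa$. Since $64\kappa\log(\kappa')/\kappa'\le1/2$, we find $D\le128\log(\kappa')L_{\mathcal A}(p)$.

If $p>1/8$, Lemma 4.2 gives $L_{\mathcal A}(p/\kappa)\le2V_{\mathcal A}\log_2(32\kappa)\le2L_{\mathcal A}(p)\log_2(32\kappa)$. ∎

## Appendix B. Proof of Proposition 4.5

We approximate the labels of a set $A$ by the predictions (A.1), using denser and denser random sets $Y$. This follows the fractional chaining of Alon et al. (2021). Predictions are encoded by the positions of their errors, as in Ben-David et al. (2009). The levels are combined through exponential mixtures, as in PAC-Bayesian chaining (Audibert and Bousquet, 2007).

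*Proof.* We may assume that $H:=L_{\mathcal A}(r)+r\theta^2N$ is finite. Note that $H\ge1$. We work on the ground set $\{1,\dots,N\}$ with the class of sets $\{i:z_i\in A\}$, $A\in\mathcal A$. The map $i\mapsto z_i$ sends shattered trees to shattered trees, so (4.1) also holds for sets of indices.

*Step 1: the approximations.* Let $q_k=\min\{1,4^k\theta^2\}$, and let $m$ be the first $k\ge0$ with $q_k=1$. For $k=0,\dots,m$, let $Y_k$ contain each index independently with probability $q_k$. These sets are independent of each other and of the signs. We write $\operatorname E_Y$ for integration over them alone. By (4.1) with $\kappa=4^{k+1}$,
$$
\operatorname E_Y[\ell(Y_k)]\le90(k+1)H. \tag{B.1}
$$

Fix the signs and a set $A$. This fixes the sequence $i_1,\dots,i_T$ and its labels $a_t=\mathbf 1_A(z_{i_t})$. Let $g_{k,t}=g_t^{Y_k}$ be the predictions (A.1) for this sequence. By Lemma A.1,
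$$
\operatorname E_Y\sum_{t=1}^T\mathbf 1\{g_{k,t}\ne a_t\}\le\frac{90(k+1)H}{q_k}. \tag{B.2}
$$

Put $g_{-1,t}=0$, $h_{k,t}=g_{k,t}-g_{k-1,t}$ and $\lambda_k=2^{k+1}\theta$. Define $v_k=\frac12\lambda_k^2\operatorname E_Y\sum_th_{k,t}^2$. For $1\le k\le m$, we can have $h_{k,t}\ne0$ only if one of the two predictions is wrong, and $q_k\ge q_{k-1}=4^{k-1}\theta^2$. Hence
$$
v_0\le2\theta^2T,\qquad v_k\le1440(k+1)H\quad(1\le k\le m). \tag{B.3}
$$

We have $\theta\le2^{1-m}$, so $\theta(m+1)\le2$. Write $a_t=\sum_{k=0}^mh_{k,t}+(a_t-g_{m,t})$ and use (B.2) with $k=m$ for the last term. This gives
$$
\theta\sum_{t=1}^T\varepsilon_{i_t}a_t\le\sum_{k=0}^m2^{-k-1}\lambda_k\operatorname E_Y\sum_{t=1}^T\varepsilon_{i_t}h_{k,t}+180H. \tag{B.4}
$$

*Step 2: the encoding.* Given a set of indices $Y$ and a finite set $I$ of positive integers, define predictions $g_t^{Y,I}$ recursively by (A.1), using the following labels. If $i_t$ is the $s$-th queried index that lies in $Y$, its label is $1-g_t^{Y,I}$ when $s\in I$, and $g_t^{Y,I}$ otherwise. No other labels enter (A.1). Thus $g_t^{Y,I}$ depends only on $Y$, $I$ and $i_1,\dots,i_t$.

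For the signs and the set $A$ fixed in Step 1, number the queried indices that lie in $Y_k$ in their order of appearance. Let $I_k$ be the set of those numbers at which the prediction $g_{k,t}$ is wrong. By induction on $t$, we have $g_t^{Y_k,I_k}=g_{k,t}$ for all $t$. Moreover, $|I_k|\le\ell(Y_k)$ and $\operatorname E_Y[\max I_k]\le q_kT$, where $\max\emptyset=0$.

Let $\rho_k=2^{-2k-1}$ and
$$
\pi_k(I)=2^{-|I|-1}\rho_k^{|I|}(1-\rho_k)^{\max I-|I|}.
$$
This is a probability distribution on finite sets of positive integers. Indeed, given $|I|$, it is the law of the first $|I|$ success times in Bernoulli trials with parameter $\rho_k$. Since $-\log(1-\rho_k)\le2\rho_k$,
$$
-\log\pi_k(I)\le\log2+(k+1)|I|\log4+4^{-k}\max I.
$$
Together with (B.1), this gives
$$
c_k:=\operatorname E_Y[-\log\pi_k(I_k)]\le126(k+1)^2H+\theta^2T. \tag{B.5}
$$

*Step 3: the mixtures.* Write $h_{k,t}^{I,I'}=g_t^{Y_k,I}-g_t^{Y_{k-1},I'}$ and define
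$$
W_k=\operatorname E_Y\sum_{I,I'}\pi_k(I)\,\pi_{k-1}(I')\exp\Big\{\lambda_k\sum_{t=1}^T\varepsilon_{i_t}h_{k,t}^{I,I'}-\frac{\lambda_k^2}2\sum_{t=1}^T\big(h_{k,t}^{I,I'}\big)^2\Big\}.
$$
For $k=0$, there is a single $I'$, with weight one and zero predictions, and we put $c_{-1}=0$.

The variable $W_k$ depends on the signs but not on $A$. For fixed $Y_k,Y_{k-1},I,I'$, the number $h_{k,t}^{I,I'}$ is known before the sign $\varepsilon_{i_t}$ is revealed. Since $\cosh u\le e^{u^2/2}$, each exponential has mean at most one over the signs. Hence $\operatorname E[W_k]\le1$.

On the other hand, for any signs and any $A$, we may keep only the term $(I,I')=(I_k,I_{k-1})$ and apply Jensen's inequality to $\operatorname E_Y$. This gives
$$
\lambda_k\operatorname E_Y\sum_{t=1}^T\varepsilon_{i_t}h_{k,t}\le\log W_k+v_k+c_k+c_{k-1}.
$$
Insert this in (B.4), and use (B.3) and (B.5). The coefficient of $\theta^2T$ is at most $5/2$. The coefficient of $H$ is at most
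$$
126\sum_{k\ge0}\frac{(k+1)^2+k^2}{2^{k+1}}+1440\sum_{k\ge1}\frac{k+1}{2^{k+1}}+180=3474\le C_0.
$$
Therefore
$$
\theta\sup_{A\in\mathcal A}\sum_{t=1}^T\varepsilon_{i_t}\mathbf 1_A(z_{i_t})-3\theta^2T\le C_0H+\sum_{k=0}^m2^{-k-1}\log W_k.
$$
By convexity, the exponential of the last sum is at most $2^{-m-1}+\sum_{k=0}^m2^{-k-1}W_k$, which has mean at most one.

The same argument applies with $-\varepsilon_{i_t}$ in place of $\varepsilon_{i_t}$ in the sums. Adding the two resulting bounds proves the proposition. ∎
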